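# When Can Hybrid Gradient Tracking Follow a Minimizer That Does Not Move? Sharp Stability Thresholds Under Changing Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known dynamic regret bound for TV-HSGT, a hybrid stochastic gradient tracking method for time-varying digraphs, involves the variation of the gradients over the whole space. This variation is infinite as soon as the Hessian of a quadratic loss changes. We ask when it can be removed. The method can diverge exponentially although all losses share one minimizer, for two different reasons. For one agent, divergence occurs when the mixing parameter $\beta$ is too small. We find the exact stability region, which contains all standard parameter choices if and only if the condition number is at most $3+2\sqrt2$. On a time-varying digraph, divergence occurs when $\beta$ is too large, and AB/Push-Pull can diverge at every step size. For every network, we give an explicit margin whose sign decides stability at small step sizes. A positive margin yields a regret bound in which variation and variance are measured only at the minimizers. With uniform weights, the largest $\beta$ that works on all $n$-agent networks is $n^{-n}e^{O(n)}$.

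## 1 Introduction

In distributed online optimization, a group of agents follows the minimizer of a changing objective by exchanging messages with neighbors. For smooth strongly convex losses, centralized online gradient descent pays only for the motion of the minimizer [1]. The curvature may change arbitrarily, as it does in regression with drifting covariates. Zhang et al. [2] proved a counterpart for gradient tracking on a fixed undirected graph. There, one also pays for the change of the local gradients at the minimizers.

Directed time-varying networks are commonly handled by the AB/Push-Pull scheme, which converges for fixed losses at small step sizes [3, 4]. Shi, Yuan, Zhu and Wen [5] combined it with the hybrid, or STORM, estimator [6, 7] to obtain the online method TV-HSGT. Their analysis avoids bounded gradients, but its bound contains $\sum_tq_t^2$, where
$$q_t=\sup_{i}\sup_{x}\|\nabla f_{i,t+1}(x)-\nabla f_{i,t}(x)\|.$$
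It therefore gives no information about the losses $h_{i,t}x^2/2$ with varying $h_{i,t}>0$, although every one of them is minimized at the origin. This paper asks whether $q_t$ comes from the proof or from the algorithm.

Two lines of work are closest to this question. Wang et al. [8] introduced phase weights for Push-Pull on periodic networks with a fixed objective, and used them to quantify the loss of linear speedup. Negative weights already appear in their example. We extend these weights to aperiodic networks and to the hybrid estimator, and show that they decide stability once the losses vary. For a single agent, Lessard et al. [9] and Sahu et al. [10] gave sufficient stability conditions for heavy-ball and Nesterov momentum on changing losses. Goujaud et al. [11] built rotating counterexamples for heavy-ball from squared distance functions, a device that we borrow. To our knowledge, the stability region of the hybrid estimator has not been determined. Table 1 compares the distributed results.

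**Table 1.** Comparison with related analyses of gradient tracking

| Work | Network | Stochastic gradients? | Gradient variation | Sharp stability criterion? |
|---|---|---|---|---|
| [2] | fixed, undirected | ✗ | at the minimizers | ✗ |
| [8] | periodic, directed | ✓ | losses are fixed | ✗ |
| [5] | time-varying, directed | ✓ | over the whole space | ✗ |
| This paper | time-varying, directed | ✓ | at the minimizers | ✓ |

Let $\alpha$ be the step size and $\kappa=L/\mu$ the condition number. Our contributions are the following.

1. For one agent and $\alpha\le2/(L+\mu)$, we give a necessary and sufficient condition for a regret bound without $q_t$ (Theorem 1). For small steps and large $\kappa$, the boundary is $\beta/(1-\beta)\approx\alpha L\sqrt\kappa/4$.
2. For every network, we define a margin $\Lambda$. If $\Lambda>0$, small steps give a stochastic regret bound without $q_t$. If $\Lambda<0$, no such bound holds at small steps (Theorem 2).
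3. We show that small $\beta$ always makes the margin positive, and we determine how small it must be (Theorems 3 and 4). A single link that switches on and off can force $\beta\le n^{-n}e^{O(n)}$.

These results are consistent with the bound in [5], and identify when its dependence on $q_t$ cannot be dropped.

Section 2 states the problem, and Section 3 defines the algorithm and its effective weights. Section 4 contains the analysis, Section 5 gives examples, and Section 6 concludes.

## 2 Problem Formulation

Agents $1,\dots,n$ seek the minimizer $x_t^*$ of $f_t=\frac1n\sum_if_{i,t}$ on $\mathbb R^d$. In round $t$, agent $i$ can evaluate a random gradient map $g_{i,t}$. Losses and graphs are deterministic, and different rounds use independent samples. We speak of *exact gradients* when $g_{i,t}=\nabla f_{i,t}$. Fix $0<\mu<L$.

**Assumption 1.** Each $f_t$ is $\mu$-strongly convex. For all $i,t,x,x'$,
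$$\mathbb Eg_{i,t}(x)=\nabla f_{i,t}(x),\qquad \mathbb E\|g_{i,t}(x)-g_{i,t}(x')\|^2\le L^2\|x-x'\|^2,$$
and $\mathbb E\|g_{i,t}(x_t^*)-\nabla f_{i,t}(x_t^*)\|^2\le\sigma^2$.

In particular, each $f_{i,t}$ is $L$-smooth. These are the assumptions of [5], except that the variance is bounded at one point only.

**Assumption 2.** Each digraph $\mathcal G_t$ is strongly connected and has all self-loops. The matrix $A_t$ is row-stochastic and $B_t$ is column-stochastic. Their $(i,j)$ entries are at least $a>0$ and $b>0$, respectively, if $j\to i$ is an edge, and are zero otherwise.

A *network* is such a sequence $(A_t,B_t)$. It has *uniform weights* if each row of $A_t$ and each column of $B_t$ is uniform on its support, as in the experiments of [5].

Points of $\mathbb R^d$ are rows, bold letters stack the rows of all agents, and matrix norms are Frobenius norms. Let $\nabla F_t(\mathbf x)$ have rows $\nabla f_{i,t}(x_i)$. Put $\mathbf G_t=\nabla F_t(\mathbf 1x_t^*)$, so that $\mathbf 1^\top\mathbf G_t=0$. We measure variation by
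$$p_t=\|x_{t+1}^*-x_t^*\|,\quad r_t=\|\mathbf G_{t+1}-\mathbf G_t\|,\quad P_T=\sum_{t<T}p_t^2,\quad V_T=\sum_{t<T}r_t^2 .$$
The quantity $r_t$ comes from [2] and satisfies $r_t\le\sqrt n(q_t+Lp_t)$. As in [5], the dynamic regret is
$$R_T^d=\mathbb E\sum_{t=1}^T\big(f_t(\hat x_t)-f_t(x_t^*)\big),\qquad \hat x_t=\phi_t^\top\mathbf x_t,$$
where the stochastic vectors $\phi_t$ are defined in Section 3. The initial error is $E_0=\|\mathbf x_0-\mathbf 1x_0^*\|^2+\sum_i\mathbb E\|g_{i,0}(x_{i,0})\|^2$.

**Definition 1.** Fix a network and use exact gradients.

- The pair $(\alpha,\beta)$ is *safe* if there is a constant $C$ such that $R_T^d\le C(E_0+P_T+V_T)$ for all dimensions, horizons, initial points and losses satisfying Assumption 1.
- It is *explosive* if $\limsup_TT^{-1}\log R_T^d>0$ for some initial point and some such losses with $\nabla f_{i,t}(0)=0$ for all $i$ and all $t\ge1$.

An explosive pair is not safe, since $P_T+V_T$ is constant on these losses.

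## 3 The Algorithm and Its Effective Weights

Let $\beta\in(0,1]$ and $\gamma=1-\beta$. TV-HSGT starts from $y_{i,0}=z_{i,0}=g_{i,0}(x_{i,0})$ and iterates
$$\begin{aligned}
\mathbf x_{t+1}&=A_t(\mathbf x_t-\alpha\mathbf y_t),\\
z_{i,t+1}&=\gamma z_{i,t}+g_{i,t+1}(x_{i,t+1})-\gamma g_{i,t+1}(x_{i,t}),\\
\mathbf y_{t+1}&=B_t(\mathbf y_t+\mathbf z_{t+1}-\mathbf z_t).
\end{aligned}\tag{1}$$
It preserves $\mathbf 1^\top\mathbf y_t=\mathbf 1^\top\mathbf z_t$. For $n=1$ it is STORM with constant parameters. For $\beta=1$ it is AB/Push-Pull in adapt-then-combine form.

Write $A_{s:t}=A_{s-1}\cdots A_t$ with $A_{t:t}=I$, and likewise $B_{s:t}$. The set of agents reached from a given agent grows in every round until it is full. Hence all entries of $A_{t+n-1:t}$ and $B_{t+n-1:t}$ are at least $a^{n-1}$ and $b^{n-1}$. Doeblin's contraction argument then gives stochastic vectors with $\phi_{t+1}^\top A_t=\phi_t^\top$ and $\pi_{t+1}=B_t\pi_t$, and a number $\eta_0<1$, such that
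$$\|A_{s:t}-\mathbf 1\phi_t^\top\|+\|B_{s:t}-\pi_s\mathbf 1^\top\|\le C\eta_0^{s-t}.\tag{2}$$
For a periodic network we take both sequences periodic. Define
$$\omega_t=\phi_t^\top\pi_t,\qquad v_t^\top=\sum_{s\ge t}\phi_s^\top(B_{s:t}-\pi_s\mathbf 1^\top),\qquad c_t=B_t^\top v_{t+1}.$$
These sequences are bounded by (2), and
$$v_t=\phi_t-\omega_t\mathbf 1+c_t,\qquad \pi_t^\top v_t=0.\tag{3}$$

A bar denotes the forward average, so that $\bar c_t=\beta\sum_{k\ge0}\gamma^kc_{t+k}$. For $t\ge1$, the *effective weights* are
$$w_t=\beta\sum_{k\ge0}\gamma^k(\omega_{t+k}\mathbf 1+c_{t+k-1}-c_{t+k})=\bar\omega_t\mathbf 1+\beta(c_{t-1}-\bar c_t).\tag{4}$$
Lemma 2 will show that $[w_t]_i$ is the total weight eventually given to the gradient of $f_{i,t}$. For $\beta=1$ and a periodic network, these are the analogues for (1) of the phase weights in [8].

The admissible local curvatures and the worst weighted curvature are
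$$\mathcal H=\{h\in[-L,L]^n:\mathbf 1^\top h\ge n\mu\},\qquad M_t=\min_{h\in\mathcal H}w_t^\top h.$$
The sequence $S_N=\inf_{t\ge1}\sum_{s=t}^{t+N-1}M_s$ is superadditive. We can therefore define the *margin*
$$\Lambda=\lim_{N\to\infty}S_N/N=\sup_NS_N/N .$$
For a periodic network, $\Lambda$ is the mean of $M_t$ over a period.

## 4 Convergence Analysis

We use the notation
$$\kappa=\frac L\mu,\qquad\varrho=\frac{\kappa-1}{\kappa+1},\qquad\theta=\frac{\alpha(L+\mu)}2 .$$
For $\theta\le1$, let
$$Q(u)=(\beta^2+\gamma u)\big(\theta^2+(1-\theta)u\big),\qquad\Phi(s)=\frac{\theta(\beta+\gamma s)}{\sqrt{Q(s^2)}},\qquad\Gamma=\varrho\,\sup_{s\ge0}\Phi(s).$$
Constants $C$ and thresholds for "small $\alpha$" may depend on the network, $\mu$, $L$ and $\beta$. They do not depend on $\alpha$, $\sigma$, $d$, time or the losses.

### 4.1 Preliminary Lemmas

The following lemmas are proved in the appendix.

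**Lemma 1.** If $\theta\le1$, then $\Phi$ attains its supremum on $[0,\sqrt{\beta\theta}]$.

The next lemma reduces (1) to a gradient method with weights $w_t$. Its corrected average extends that of [8, Lemma 6.2]. Let $\mathcal F_t$ be generated by the samples up to round $t$, and put
$$H_{i,t}(x)=\nabla f_{i,t}(x_t^*+x)-\nabla f_{i,t}(x_t^*),\qquad\mathbf n_{t+1}=\mathbf z_{t+1}-\mathbb E[\mathbf z_{t+1}\mid\mathcal F_t].$$

**Lemma 2.** Under Assumptions 1 and 2, there is $\eta<1$ with the following property. For all small $\alpha$, there are $\mathcal F_t$-measurable $\zeta_t,\varepsilon_t\in\mathbb R^d$ and $D_t\ge0$ such that $\mathbb E(\|\zeta_0\|^2+D_0^2)\le CE_0$ and
$$\|\mathbf x_t-\mathbf 1(x_t^*+\zeta_t)\|\le CD_t,\tag{5}$$
$$\zeta_{t+1}=\zeta_t-\alpha\sum_i[w_{t+1}]_iH_{i,t+1}(\zeta_t)-\frac\alpha\beta w_{t+1}^\top\mathbf n_{t+1}+\varepsilon_t,\qquad\|\varepsilon_t\|\le C(\alpha D_t+p_t+\alpha r_t),\tag{6}$$
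$$D_{t+1}\le\eta D_t+C\alpha(\|\zeta_t\|+\|\mathbf n_{t+1}\|+p_t+r_t),\tag{7}$$
$$\mathbb E[\|\mathbf n_{t+1}\|^2\mid\mathcal F_t]\le C(\sigma^2+\|\zeta_t\|^2+D_t^2+p_t^2).\tag{8}$$

**Lemma 3.** Let $d=1$, $\mathbf x_0=\mathbf 1$, $t_0\ge0$ and $h_t\in\mathcal H$. Use exact gradients of $f_{i,t}=\mu(x-1)^2/2$ for $t\le t_0$, and of $f_{i,t}=[h_t]_ix^2/2$ for $t>t_0$. For all small $\alpha$, all $i$ and all $t>t_0$,
$$x_{i,t}\ge\tfrac12\exp\Big(-\alpha\sum_{s=t_0+1}^tw_s^\top h_s-C\alpha^2(t-t_0)\Big).$$

### 4.2 Main Results

We first study the estimator without a network.

**Theorem 1.** Let $n=1$ and $0<\alpha\le2/(L+\mu)$. Then $(\alpha,\beta)$ is safe if and only if $\Gamma<1$. In that case, with exact gradients,
$$R_T^d\le\frac{C(E_0+P_T)}{\theta^2(1-\Gamma)^2}.$$
If $\Gamma>1$, the pair is explosive, already in dimension two.

*Proof.* **Sufficiency.** Let $e_t=x_t-x_t^*$ for $t\ge0$ and $e_t=0$ for $t<0$. Define
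$$\nu_t=(e_{t+1}-\gamma e_t)-(1-\theta)(e_t-\gamma e_{t-1}).\tag{9}$$
For a $\mu$-strongly convex, $L$-smooth function, the map $\nabla f_t-\frac{L+\mu}2I$ is $\frac{L-\mu}2$-Lipschitz. Hence
$$\alpha\nabla f_t(x_t^*+e)=\theta\big(e+\varrho N_t(e)\big),$$
where $N_t$ is nonexpansive and $N_t(0)=0$. For $t\ge1$, (1) reads
$$x_{t+1}-x_t-\gamma(x_t-x_{t-1})=-\alpha\big(\nabla f_t(x_t)-\gamma\nabla f_t(x_{t-1})\big).$$
We have $N_t(e_t)-\gamma N_t(e_{t-1})=\beta N_t(e_t)+\gamma(N_t(e_t)-N_t(e_{t-1}))$ and $\alpha L\le2$. It follows that
$$\|\nu_t\|\le\theta\varrho\big(\beta\|e_t\|+\gamma\|e_t-e_{t-1}\|\big)+p_t+3p_{t-1}.\tag{10}$$
Also $\|\nu_{-1}\|^2+\|\nu_0\|^2\le C(E_0+p_0^2)$.

Let $e'$ agree with $e$ up to time $T$, and continue it by (9) with $\nu_t$ replaced by zero for $t\ge T$. Since $\gamma,1-\theta\in[0,1)$, it is square-summable. Put
$$X^2=\sum_t\|e'_t\|^2,\qquad X_1^2=\sum_t\|e'_t-e'_{t-1}\|^2,\qquad Y^2=\sum_{t<T}\|\nu_t\|^2 .$$
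We may assume $X>0$. For $|\lambda|=1$, we have $|\lambda-\gamma|^2|\lambda-1+\theta|^2=Q(|\lambda-1|^2)$. Since $Q$ is convex, Parseval's identity and Jensen's inequality give
$$Y^2\ge X^2Q(X_1^2/X^2).$$
Therefore $X\le Y/(\beta\theta)$ and $\theta\varrho(\beta X+\gamma X_1)\le\Gamma Y$. Minkowski's inequality applied to (10) now yields
$$Y\le\Gamma Y+C\sqrt{E_0+P_T}.$$
The bound follows from $R_T^d\le LX^2/2$.

**Necessity.** Let $\Gamma>1$ and identify $\mathbb R^2$ with $\mathbb C$. We construct losses on which $x_t=\lambda^t$ with $|\lambda|>1$. Set
$$W=(\lambda-\gamma)(\lambda-1+\theta),\qquad\varrho'=\frac{|W|}{\theta(\beta|\lambda|+\gamma|\lambda-1|)}.$$

By Lemma 1, there is $s\in(0,\sqrt{\beta\theta})$ with $\varrho\Phi(s)>1$. First take $\lambda$ on the upper unit semicircle with $|\lambda-1|=s$. Then $\varrho'=1/\Phi(s)<\varrho$. Let
$$\vartheta=\arg\lambda,\qquad\psi=\arg(\lambda-1),\qquad\chi=\arg(\lambda-\gamma)+\arg(\lambda-1+\theta).$$
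Both summands of $\chi$ lie in $[\vartheta,\psi)\subset(0,\pi)$, so $\chi>\vartheta$ and $|\chi-\psi|<\pi$. Moreover,
$$\operatorname{Im}\frac W{\lambda-1}=\operatorname{Im}\Big(\lambda-1+\frac{\beta\theta}{\lambda-1}\Big)=\Big(1-\frac{\beta\theta}{s^2}\Big)\sin\vartheta<0 .$$
Hence $0<\vartheta<\chi<\psi<\pi$. These inequalities and $\varrho'<\varrho$ persist when $|\lambda|$ is increased slightly. Fix such a $\lambda$ with $|\lambda|>1$.

Let $K$ be the convex cone between the rays at angles $(\vartheta+\chi)/2$ and $(\chi+\psi)/2$, and let $\Pi_K$ be the projection onto it. The reflection $J=2\Pi_K-I$ is nonexpansive, and it is the gradient of $\frac12|x|^2-\operatorname{dist}(x,K)^2$. It sends the rays at angles $\vartheta$ and $\psi$ to the ray at angle $\chi$. Thus
$$J(\lambda)=|\lambda|\frac W{|W|},\qquad J(\lambda-1)=|\lambda-1|\frac W{|W|}.$$
Define $f$ by
$$\nabla f(x)=\tfrac{L+\mu}2\Big(x+\varrho'\big(J(\lambda-x)-J(\lambda)\big)\Big).$$
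This function is $\mu$-strongly convex and $L$-smooth, and $\nabla f(0)=0$. It satisfies
$$\alpha\big(\nabla f(\lambda)-\gamma\nabla f(1)\big)=\theta(\lambda-\gamma)-W=(1-\lambda)(\lambda-\gamma).\tag{11}$$

Let $f_{t+1}(x)=|\lambda|^{2t}f(\lambda^{-t}x)$ for $t\ge0$, so that $\nabla f_{t+1}(x)=\lambda^t\nabla f(\lambda^{-t}x)$. Take $x_0=1$, and let $f_0$ be a quadratic with Hessian $\mu I$ and $\nabla f_0(1)=(1-\lambda)/\alpha$. By (11) and induction, $x_t=\lambda^t$ and $z_t=(1-\lambda)\lambda^t/\alpha$. The regret therefore grows exponentially.

Finally, suppose $\Gamma=1$. Since $\varrho\Phi(0)<1$, there is a maximizer $s\in(0,\sqrt{\beta\theta}]$. The same construction works with $|\lambda|=1$, $\varrho'=\varrho$ and $\chi\le\psi$. It gives linear regret, so the pair is not safe. ∎

**Corollary 1.** In the setting of Theorem 1, the following hold.

1. We have $\Gamma\le\varrho\sqrt{2-\beta}$, with equality when $\theta=1$.
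2. If $\kappa\le3+2\sqrt2$, every pair is safe. If $\kappa>3+2\sqrt2$, then for each $\alpha$ all sufficiently small $\beta$ are explosive.
3. Let $\beta<1$ and $\ell=\beta/(\gamma\theta)$. The pair is safe if $\kappa\le4(1-\theta)\ell^2$, and explosive if $\kappa\ge4\ell^2+13$.

*Proof.* Cauchy–Schwarz gives $(\beta+\gamma s)^2\le(1+\gamma)(\beta^2+\gamma s^2)$, with equality at $s=\beta$. This proves item 1. For fixed $\theta$, we have $\Phi(\beta)\to\sqrt2$ as $\beta\to0$. Item 2 follows because $\varrho\sqrt2\le1$ is equivalent to $\kappa\le3+2\sqrt2$.

For item 3, substitute $u=\gamma s/\beta$ to get
$$\Phi^2=\frac{(1+u)^2}{\big(1+(1+\theta\ell)u^2\big)\big(1+(1-\theta)\ell^2u^2\big)}.$$
If $\kappa\le4(1-\theta)\ell^2$, then $\Phi^2\le(1+u)^2/(1+\kappa u^2/4)\le1+4/\kappa<\varrho^{-2}$.

In the other direction, $\log\Phi^2\ge2u-(3+\ell^2)u^2$, and the right side has maximum $1/(3+\ell^2)$. If $\kappa\ge4\ell^2+13$, this is at least $4/(\kappa-1)>\log\varrho^{-2}$. ∎

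**Remark 1.** Quadratic losses cannot reveal this instability. If they have a common minimizer, then $e_t-\gamma e_{t-1}$ follows ordinary gradient descent. This identity underlies implicit gradient transport [12]. The number $3+2\sqrt2$ also occurs in the circle-criterion analysis of Polyak's heavy-ball tuning [13].

We now turn to networks.

**Theorem 2.** Let Assumptions 1 and 2 hold, and fix $\beta\in(0,1]$.

1. If $\Lambda>0$, there is $\alpha_0>0$ such that, for $\alpha\le\alpha_0$,
$$\frac2LR_T^d\le\sum_{t=1}^T\mathbb E\|\mathbf x_t-\mathbf 1x_t^*\|^2\le C\Big(\frac{E_0}\alpha+\frac{P_T}{\alpha^2}+V_T+\alpha\sigma^2T\Big).$$
In particular, $(\alpha,\beta)$ is safe.
2. If $\Lambda<0$, then for all small $\alpha$ the pair $(\alpha,\beta)$ is not safe. If the network is also periodic, the pair is explosive.

*Proof.* For $x\ne0$, the vector with entries $\langle x,H_{i,t}(x)\rangle/\|x\|^2$ lies in $\mathcal H$. Hence
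$$\Big\langle x,\sum_i[w_t]_iH_{i,t}(x)\Big\rangle\ge M_t\|x\|^2 .$$

Suppose $\Lambda>0$, and write $m_t=\mathbb E\|\zeta_t\|^2$. Square (6). The noise is orthogonal to the other terms and is bounded by (8). Applying Young's inequality with parameter $\alpha\Lambda/4$ to $\varepsilon_t$ gives
$$m_{t+1}\le e^{-2\alpha M_{t+1}+\alpha\Lambda/4+C\alpha^2}m_t+C\Big(\alpha\mathbb ED_t^2+\frac{p_t^2}\alpha+\alpha r_t^2+\alpha^2\sigma^2\Big).$$
We have $S_N\ge\frac34\Lambda N-C$ for all $N$. For small $\alpha$, any product of $N$ consecutive exponential factors is therefore at most $Ce^{-\alpha\Lambda N}$. Unrolling and summing, we obtain
$$\sum_{t\le T}m_t\le C\Big(\frac{E_0}\alpha+\sum_{t<T}\mathbb ED_t^2+\frac{P_T}{\alpha^2}+V_T+\alpha\sigma^2T\Big).$$
By (7) and (8),
$$\sum_{t\le T}\mathbb ED_t^2\le CE_0+C\alpha^2\Big(\sum_{t<T}(m_t+\mathbb ED_t^2)+\sigma^2T+P_T+V_T\Big).$$
All these moments are finite, by induction. For small $\alpha$, the sums on the right can be absorbed into those on the left. Item 1 then follows from (5) and $L$-smoothness.

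Suppose $\Lambda<0$. For each $N$, choose $t_0$ with $\sum_{s=t_0+1}^{t_0+N}M_s\le\Lambda N/2$. Apply Lemma 3 with $h_t$ attaining $M_t$. At the horizon $T=t_0+N$ we have $E_0=V_T=0$ and $P_T=1$. For small $\alpha$, however, $\hat x_T\ge\frac12e^{\alpha|\Lambda|N/4}$. Since $N$ is arbitrary, the pair is not safe. For a periodic network, the single choice $t_0=0$ gives exponential growth. ∎

**Remark 2.** Item 1 also bounds the regret of each individual agent. Optimizing over $\alpha\le\min\{1,\alpha_0\}$ gives
$$R_T^d=O\big((E_0+P_T)^{1/3}(\sigma^2T)^{2/3}+E_0+P_T+V_T\big).$$
Compared with [5], this removes both $q_t$ and the uniform variance bound. It therefore covers least squares with changing covariate distributions. If the network is static, or if every $A_t$ is doubly stochastic, then $w_t$ is a fixed positive multiple of $\mathbf 1$. In those cases $\Lambda>0$ for every $\beta$.

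The hybrid estimator makes the margin positive on every network, under a condition that does not involve $A_t$.

**Theorem 3.** Let $n\ge2$. Under Assumption 2, we have $\Lambda>0$ whenever
$$\beta<\frac{b^{n-1}}{2(n-1)\kappa}.$$

*Proof.* Put $k=n-1$ and $\operatorname{osc}v=\max v-\min v$. By (3), $v_t\ge B_t^\top v_{t+1}-\omega_t\mathbf 1$. The matrix $B_{t+k:t}^\top$ is row-stochastic with entries at least $b^k$. Iterating $k$ times therefore gives
$$\min v_t\ge\min v_{t+k}+b^k\operatorname{osc}v_{t+k}-\sum_{s=t}^{t+k-1}\omega_s .$$
Sum over an interval $I$. The minima telescope, so
$$b^k\sum_{t\in I}\operatorname{osc}v_t\le k\sum_{t\in I}\omega_t+C.$$

Since $\pi_{t+1}^\top v_{t+1}=0$, we have $\|c_t\|_\infty\le\|v_{t+1}\|_\infty\le\operatorname{osc}v_{t+1}$. By (4),
$$M_t\ge n\mu\bar\omega_t-nL\beta\big(\|c_{t-1}\|_\infty+\|\bar c_t\|_\infty\big).$$
Forward averaging changes an interval sum of a bounded sequence by at most a constant. Consequently,
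$$\sum_{t\in I}M_t\ge n\big(\mu-2L\beta kb^{-k}\big)\sum_{t\in I}\omega_t-C .$$
The coefficient is positive, and $\omega_t\ge\min\pi_t\ge b^k$ for $t\ge k$. ∎

Two networks of period two show that such a restriction is necessary.

**Theorem 4.**

1. Let $n=2$ and $b<1/2$. Let $B_t=\begin{pmatrix}b&1-b\\1-b&b\end{pmatrix}$. Let both rows of $A_t$ equal $(1-b,b)$ for even $t$ and $(b,1-b)$ for odd $t$. If
$$\beta(1-2b)^2(\kappa-1)>(2-\beta)b,\tag{12}$$
then $(\alpha,\beta)$ is explosive for **every** $\alpha>0$. If (12) holds with $\varrho$ in place of $\kappa-1$, all local losses can be taken $\mu$-strongly convex.
2. Let $n\ge5$. Let $j\to i$ be an edge exactly when $i\le j+1$, except that $n\to1$ is absent at odd times. Use uniform weights. If
$$\beta\varrho\ge16n^5\,\Omega,\qquad\text{where }\Omega=\frac{8^{n+1}}{(n+1)!},$$
then $(\alpha,\beta)$ is explosive for all small $\alpha$, with $\mu$-strongly convex local losses.

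In both cases the losses are scalar quadratics.

*Proof.* **Item 1.** Take $(m,\epsilon)=(\mu,\kappa-1)$ for the first claim, and $(m,\epsilon)=(\frac{L+\mu}2,\varrho)$ for the second. With the upper sign for agent 1, let
$$f_{i,0}=m(x^2/2\pm x),\qquad f_{i,t}=m\big(1\pm(-1)^t\epsilon\big)x^2/2\quad(t\ge1).$$
Start both agents at $0$. They always share a decision $x_t$, and by induction both $\mathbf y_t$ and $\mathbf z_t$ have mean $mx_t$. Put $\tau=1-2b$ and
$$Y_t=(-1)^t\frac{y_{1,t}-y_{2,t}}{2m},\qquad Z_t=(-1)^t\frac{z_{1,t}-z_{2,t}}{2m}.$$
Then $(x_0,Y_0,Z_0)=(0,1,1)$, and (1) becomes
$$\begin{aligned}x_{t+1}&=x_t-\alpha m(x_t+\tau Y_t),\\ Z_{t+1}&=-\gamma Z_t+\epsilon(x_{t+1}-\gamma x_t),\\ Y_{t+1}&=\tau(Y_t-Z_{t+1}-Z_t).\end{aligned}$$
Taking generating functions and eliminating $Y$ and $Z$ gives, for large $|s|$,
$$\sum_{t\ge0}x_ts^{-t}=\frac{-\alpha m\tau\,s(s+\gamma-\tau\beta)}{(s-1+\alpha m)(s-\tau)(s+\gamma)-\alpha m\tau^2\epsilon(s+1)(s-\gamma)}.$$
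The denominator is a monic cubic. Its value at $s=1$ is $2\alpha m\big((2-\beta)b-\beta\tau^2\epsilon\big)<0$. It therefore has a real root $s_*>1$, at which the numerator is nonzero. Hence $\limsup_t|x_t|^{1/t}\ge s_*$.

**Item 2.** We show that $\omega_t$ is very small, while $c_t$ oscillates by at least $1/(2n^2)$.

Let $U_j=j!/4^j$. We have $\sum_{j\le6}U_j<1$, and $U_{j-1}\le U_j/2$ for $j\ge8$. Thus $\sum_{j\le k}U_j\le1+2U_k$ for every $k$. It follows that
$$[B_t^\top U]_j\le\frac{1+2U_{j+1}}{j+1}\quad(j<n),\qquad[B_t^\top U]_n\le\frac{1+2U_n}{n-1}.$$
So $B_t^\top U\le(\mathbf 1+U)/2$, and periodicity gives $\pi_t^\top U\le1$. The relabeling $j\mapsto n+1-j$ turns $B_t^\top$ into $A_t$. Therefore
$$[\pi_t]_j\le\frac{4^j}{j!},\qquad[\phi_t]_j\le\frac{4^{n+1-j}}{(n+1-j)!},$$
and the binomial theorem yields $\omega_t\le\Omega$.

Every entry in row 2 of $B_t$ is at least $1/n$. Hence $B_t$ contracts zero-sum vectors in $\ell_1$ by the factor $1-1/n$. The term of index $s$ in the series for $[v_t]_j$ is thus at least $-\min\{\Omega,(1-1/n)^{s-t}\}$. Splitting the series after $n^3$ terms and using $\Omega\ge e^{-n^2}$ gives
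$$\min v_t\ge-\epsilon,\qquad\min c_t\ge-\epsilon,\qquad\text{where }\epsilon=2n^3\Omega .$$
Also $[\pi_t]_2\ge1/n$ and $[B_t]_{12}=1/3$, so $[\pi_t]_1\ge1/(3n)$. The two identities in (3) now imply
$$\mathbf 1^\top v_t\ge1-2n\epsilon,\qquad[v_t]_1\le3n\epsilon .$$

At even times, agents $n-1$ and $n$ both send to everyone, so $[c_t]_n=[c_t]_{n-1}$. At odd times,
$$\Delta:=[c_t]_n-[c_t]_{n-1}=\frac{\mathbf 1^\top v_{t+1}-n[v_{t+1}]_1}{n(n-1)}\ge\frac{1-4n^2\epsilon}{n^2}\ge\frac1{2n^2},$$
because $16n^5\Omega\le1$. By (4),
$$[w_t]_n-[w_t]_{n-1}=(-1)^t\frac{\beta\Delta}{2-\beta}.$$

Let $m=(L+\mu)/2$. Give agent $n$ the curvature $m(1-(-1)^t\varrho)$, agent $n-1$ the curvature $m(1+(-1)^t\varrho)$, and every other agent the curvature $m$. All these values lie in $[\mu,L]$. Over a period, $w_t$ has the same mean as $\omega_t\mathbf 1$. The mean of $w_t^\top h_t$ is therefore at most
$$m\Big(n\Omega-\frac{\beta\varrho}{4n^2}\Big)<0 .$$
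Lemma 3 with $t_0=0$ completes the proof. ∎

**Corollary 2.** Let $\beta_n$ be the supremum of those $\beta$ for which, on every $n$-agent network with uniform weights, $(\alpha,\beta)$ is safe for all sufficiently small $\alpha$. For $n\ge5$,
$$\frac{n^{-n}}{2\kappa}\le\beta_n\le\frac{16n^5\,8^{n+1}}{\varrho\,(n+1)!}.$$
In particular, $\beta_n=n^{-n}e^{O(n)}$ for each fixed $\kappa>1$.

*Proof.* The lower bound follows from Theorems 2 and 3 with $b=1/n$. The upper bound is item 2 of Theorem 4. ∎

**Remark 3.** In [5], decreasing $\beta$ serves to reduce variance. Under changing curvature it also affects stability, even without noise. It removes negative effective weights, which decreasing $\alpha$ cannot do. But identical agents on a complete graph behave as one agent, so Corollary 1 limits how far $\beta$ can be decreased at a fixed step size. A safe order of tuning is to choose $\beta$ for the network first, and then to choose $\alpha$ for $\beta$.

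## 5 Numerical Examples

The values below are exact evaluations of the formulas above.

### 5.1 One Agent

Take $\mu=1$, $L=9$ and $\alpha=1/5$, so that $\Gamma=\frac45\sqrt{2-\beta}$. The method is safe for $\beta>7/16$ and explosive for $\beta<7/16$. On the same divergent examples, gradient descent contracts the error by the factor $4/5$ in every round $t\ge1$.

### 5.2 Two Agents

For the first network of Theorem 4, (4) gives
$$w_t=\frac12\begin{pmatrix}1\\1\end{pmatrix}-(-1)^t\frac{\beta(1-2b)^2}{2b(2-\beta)}\begin{pmatrix}1\\-1\end{pmatrix},\qquad\Lambda=\mu\Big(1-\frac{\beta(1-2b)^2(\kappa-1)}{(2-\beta)b}\Big).$$
Thus (12) is exactly the condition $\Lambda<0$. For $b=1/10$ and $\kappa=3$, small steps are safe when $\beta<10/69$, and every step is explosive when $\beta>10/69$. As $b\to0$ and $\kappa\to\infty$, the critical $\beta$ is asymptotic to $2b/\kappa$, which is four times the guarantee of Theorem 3.

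Finally, take $b=1/10$ and $\beta=1$. AB/Push-Pull then diverges at every step size when the two agents merely exchange the losses $x^2$ and $\frac32x^2$ in each round $t\ge1$.

## 6 Conclusion

The uniform gradient variation in the regret bound of TV-HSGT cannot be dropped for all parameter choices, because both the estimator and the network can cause divergence. We determined the exact boundary for one agent with $\alpha\le2/(L+\mu)$, and the small-step boundary for every network. On the stable side, only the variation at the minimizers matters. The case $\Lambda=0$ and the largest safe step size on a general network remain open.

## Appendix

### A Proof of Lemma 1

We have
$$\frac{s\Phi'(s)}{\Phi(s)}=\frac{\gamma s}{\beta+\gamma s}-\frac{\gamma s^2}{\beta^2+\gamma s^2}-\frac{(1-\theta)s^2}{\theta^2+(1-\theta)s^2}.$$
If $s\ge\beta$, the first fraction is at most the second. If $\sqrt{\beta\theta}\le s<\beta$, then $\theta<s<\beta$. In that case $\gamma s/\beta\le(1-\theta)s^2/\theta^2$, so the first fraction is at most the third. Thus $\Phi$ is nonincreasing on $[\sqrt{\beta\theta},\infty)$. ∎

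### B Proof of Lemma 2

Assume $\alpha\le1$. Define
$$\tilde{\mathbf z}_t=\mathbf z_t-\mathbf G_t,\qquad\mathbf k_t=\tilde{\mathbf z}_{t+1}-\gamma\tilde{\mathbf z}_t,\qquad u_t=\omega_t\mathbf 1-c_t+\frac\gamma\beta w_{t+1},$$
$$\zeta_t=\hat x_t-x_t^*-\alpha(v_t^\top\mathbf y_t+u_t^\top\tilde{\mathbf z}_t),\qquad\delta_t=\|\mathbf x_t-\mathbf 1\hat x_t\|+\alpha\|\mathbf y_t\|+\alpha\|\tilde{\mathbf z}_t\|.$$
Since $u_t$ and $v_t$ are bounded and $A_t\mathbf 1=\mathbf 1$,
$$\|\mathbf x_t-\mathbf 1(x_t^*+\zeta_t)\|+\|\mathbf x_{t+1}-\mathbf x_t\|\le C\delta_t.\tag{13}$$
Also $\|\mathbf G_0\|\le\|\mathbb E\mathbf z_0\|+L\|\mathbf x_0-\mathbf 1x_0^*\|$, so $\mathbb E(\|\zeta_0\|^2+\delta_0^2)\le CE_0$.

*The corrected average.* From (1),
$$\hat x_{t+1}=\hat x_t-\alpha\phi_t^\top\mathbf y_t,\qquad v_{t+1}^\top\mathbf y_{t+1}=c_t^\top(\mathbf y_t+\mathbf z_{t+1}-\mathbf z_t).$$
By (3), $(\phi_t+c_t-v_t)^\top\mathbf y_t=\omega_t\mathbf 1^\top\tilde{\mathbf z}_t$. By (4), $u_{t+1}+c_t=w_{t+1}/\beta$. Substitution gives the exact identity
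$$\zeta_{t+1}=\zeta_t-\frac\alpha\beta w_{t+1}^\top\mathbf k_t-(x_{t+1}^*-x_t^*)-\alpha c_t^\top(\mathbf G_{t+1}-\mathbf G_t).\tag{14}$$

*The input.* Since $\mathbf x_{t+1}$ is $\mathcal F_t$-measurable,
$$\mathbf k_t=\beta\big(\nabla F_{t+1}(\mathbf x_t)-\mathbf G_{t+1}\big)+\big(\nabla F_{t+1}(\mathbf x_{t+1})-\nabla F_{t+1}(\mathbf x_t)\big)-\gamma(\mathbf G_{t+1}-\mathbf G_t)+\mathbf n_{t+1}.$$
By (13) and smoothness, row $i$ satisfies
$$k_{i,t}=\beta H_{i,t+1}(\zeta_t)+n_{i,t+1}+O(\delta_t+p_t+r_t),\tag{15}$$
with an $\mathcal F_t$-measurable remainder. Assumption 1 also gives
$$\mathbb E\|g_{i,t+1}(x)-\nabla f_{i,t+1}(x)\|^2\le2\sigma^2+2L^2\|x-x_{t+1}^*\|^2.$$
Together with (13)–(15), this proves (5), (6) and (8) with $\delta_t$ in place of $D_t$. It remains to find $D_t\ge\delta_t$ satisfying (7), with $D_0\le C\delta_0$.

*The remaining variables.* Unrolling (1) gives
$$\begin{aligned}
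\tilde{\mathbf z}_t&=\gamma^t\tilde{\mathbf z}_0+\sum_{s<t}\gamma^{t-1-s}\mathbf k_s,\\
\mathbf y_t&=\pi_t\mathbf 1^\top\tilde{\mathbf z}_t+(B_{t:0}-\pi_t\mathbf 1^\top)\mathbf y_0+\sum_{s<t}(B_{t:s}-\pi_t\mathbf 1^\top)(\mathbf z_{s+1}-\mathbf z_s),\\
\mathbf x_t-\mathbf 1\hat x_t&=(A_{t:0}-\mathbf 1\phi_0^\top)(\mathbf x_0-\mathbf 1\hat x_0)-\alpha\sum_{s<t}(A_{t:s}-\mathbf 1\phi_s^\top)\mathbf y_s .
\end{aligned}$$
Here $\|\mathbf z_{s+1}-\mathbf z_s\|\le\|\tilde{\mathbf z}_{s+1}\|+\|\tilde{\mathbf z}_s\|+r_s$. Fix $\eta_1\in(\max\{\gamma,\eta_0\},1)$. Substituting each line into the next and using (2), we obtain
$$\delta_t\le D_t:=C_1\eta_1^t\delta_0+C_1\alpha\sum_{s<t}\eta_1^{t-1-s}(\|\mathbf k_s\|+r_s)$$
for a constant $C_1$. By (15),
$$D_{t+1}\le(\eta_1+C\alpha)D_t+C\alpha(\|\zeta_t\|+\|\mathbf n_{t+1}\|+p_t+r_t).$$
For small $\alpha$, this gives (7) with $\eta=(1+\eta_1)/2$. ∎

### C Proof of Lemma 3

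Use the variables of Appendix B. For $t\le t_0$, we have $\mathbf y_t=\mathbf z_t=0$ and $\zeta_t=D_t=0$. Thus $\mathbf x_{t_0+1}=\mathbf 1$. Since $p_{t_0}=1$, (7) and (5) give $D_{t_0+1}\le C\alpha$ and $\zeta_{t_0+1}=1+O(\alpha)$. For $t>t_0$, the quantities $p_t$, $r_t$ and $\mathbf n_{t+1}$ vanish.

We claim that $\zeta_t>0$ and $D_t\le K\alpha\zeta_t$ for all $t>t_0$, if $K$ is a large constant and $\alpha$ is small. This holds at $t_0+1$. If it holds at $t$, then (6) and (7) give
$$\zeta_{t+1}\ge\big(1-\alpha w_{t+1}^\top h_{t+1}-CK\alpha^2\big)\zeta_t,\qquad D_{t+1}\le(\eta K+C)\alpha\zeta_t .\tag{16}$$
Choose $K$ with $\eta K+C<K$. The factor in the first inequality tends to $1$ as $\alpha\to0$, uniformly in $t$ and $h$. The claim therefore holds at $t+1$.

Now multiply the first inequality of (16) over time, using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. By (5), $x_{i,t}\ge(1-CK\alpha)\zeta_t$. This factor, the initial value and the term $s=t_0+1$ together contribute $1+O(\alpha)\ge1/2$. ∎
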